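# Truthful Surveys with Lipschitz Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how biased a survey can become when participants optimize only up to a slack $\varepsilon$. Opinions lie in $[0,1]$ and have a density between $1/2$ and $2$, payments lie in $[-1,1]$, and one individual is trusted. Bias is the Wasserstein distance between the pooled distribution of reports and that of opinions. The mechanism of Lambert and Shoham has discontinuous payments and a worst-case bias of order at least $\sqrt\varepsilon$. We show that, among anonymous mechanisms with $L$-Lipschitz payments ($1\le L\le\infty$) in which accurate sampling is an equilibrium, the least worst-case bias is of order $\varepsilon+(\varepsilon/L)^{2/3}$, up to a factor $\log^3(1/\varepsilon)$. The mechanism attaining this rate is budget-balanced and is tuned to $\varepsilon$ and $L$. A single Lipschitz mechanism attains $\varepsilon^{4/7}$, up to the same factor, for all small $\varepsilon$.

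## 1 Introduction

Participants in a survey rarely maximize their payment exactly. They may prefer some answers for reasons of their own, or still be learning how the rewards work. A surveyor should therefore ask how far the reports can drift from the population when each participant is within $\varepsilon$ of a best response. In this paper, we determine the best possible answer up to logarithmic factors.

Miller et al. [1] and Prelec [2] reward subjective reports under a common prior. Lambert and Shoham [3] dispense with the prior. Given one trusted individual, they construct an anonymous, budget-balanced mechanism in whose Nash equilibria every participant samples from the population. Their guarantee concerns exact equilibria only. Their payments also jump when two reports cross, so that a rounding error can reverse a transfer.

Later work has developed other ways to score samples. Zawadzki and Lahaie [4] use kernel methods, Wei et al. [5] use estimates of divergences, and Clinton et al. [6] use a statistic of Cramér–von Mises type. These papers show that honest reporting is optimal or nearly so. We need a statement in the other direction, that all nearly optimal reporting is nearly accurate. For finite games, Awasthi et al. [7] and Balcan and Braverman [8] study this property as approximation stability. For games on the square, Glicksberg and Gross [9] show that continuous payoffs can have prescribed unique solutions. We are not aware of earlier optimal rates for surveys.

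Both the mechanism of [3] and the natural Lipschitz scheme derived from the energy score [10] admit a bias of order $\sqrt\varepsilon$. We show that the square root can be improved, and by how much. For opinions in $[0,1]$ with density bounded above and below, the optimal exponent for anonymous mechanisms with Lipschitz payments is $2/3$. The lower bound holds for any number of participants and of trusted individuals, even if the surveyor knows the population and gives up budget balance. The upper bound, for a given $\varepsilon$, holds within a factor $\log^3(1/\varepsilon)$ with one trusted individual, no knowledge of the population, and an exactly balanced budget.

Section 2 gives the model and Section 3 the lower bounds. Section 4 builds a family of mechanisms from wavelets and random matrices, and Section 5 selects the ones that attain our upper bounds. Section 6 concludes.

## 2 Model

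Opinions lie in $\mathcal I=[0,1]$. As in [3], the population distribution $F$ has a positive density. We call $F$ *$\kappa$-regular* if this density lies between $1/\kappa$ and $\kappa$. A survey with $n\ge2$ agents and $k\ge 0$ trusted individuals proceeds as follows.

**Step 1.** The trusted individuals provide independent draws $z_1,\dots,z_k$ from $F$, which the agents do not see.

**Step 2.** Each agent $i$ reports some $r_i\in\mathcal I$.

**Step 3.** Agent $i$ receives $\Pi_i(r;z)\in[-1,1]$.

Agents are risk-neutral and their opinions are independent draws from $F$. We therefore identify a strategy of agent $i$ with the distribution $G_i$ of her report. A profile is an *$\varepsilon$-equilibrium* if no agent can raise her expected payment by more than $\varepsilon$. This covers the exact equilibria among agents whose outside motives vary by at most $\varepsilon$.

The first four properties below are from [3].

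**Budget-balance.** The payments always sum to zero.

**Anonymity.** Permuting the agents' reports permutes their payments.

**Accuracy.** For every $F$, the profile $(F,\dots,F)$ is a Nash equilibrium.

**Strong accuracy.** For every $F$, it is the only Nash equilibrium.

**Lipschitz payments.** The mechanism is *$L$-Lipschitz* if
$$|\Pi_i(r;z)-\Pi_i(r';z')|\le L\Big(|r_i-r_i'|+\frac1{n-1}\sum_{j\ne i}|r_j-r_j'|+\frac1k\sum_l|z_l-z_l'|\Big).$$
The last term is absent if $k=0$. The value $L=\infty$ imposes only measurability.

The *bias* of a profile is $W(\bar G,F)$, where $\bar G=\frac1n\sum_iG_i$ and $W$ is the Wasserstein distance. We use its three standard expressions:
$$W(G,F)=\int_0^1|G(x)-F(x)|\,dx=\min_{X\sim G,\,Y\sim F}\mathbb E|X-Y|=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(G-F).$$
The bias is thus the largest systematic error in estimating the population mean of a 1-Lipschitz statistic.

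Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Our benchmarks are given by the next proposition, proved in the appendix.

**Proposition 1.** *Let $F$ be uniform and $0<\varepsilon\le1/2$. The trusted-survey mechanism of [3] has an $\varepsilon$-equilibrium with bias at least $c\sqrt\varepsilon$. So does the energy mechanism, which pays $\frac1{n-1}\sum_{j\ne i}|r_i-r_j|-|r_i-z_1|$.*

## 3 Bounding the bias from below

Our first bound comes from offering the agents a small bribe to concentrate on one report. If they accept, the reports have an atom. If they refuse, the reports must already be far enough from $F$ to make the bribe unattractive.

**Theorem 1.** *Consider an anonymous $L$-Lipschitz mechanism, $L<\infty$, with any $n\ge 2$ and $k\ge 0$. Let $F$ have density at most $\kappa$, and let $0<\varepsilon\le L$. There is an $\varepsilon$-equilibrium $(G,\dots,G)$ with*
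$$W(G,F)\ge\frac1{4\kappa}\Big(\frac\varepsilon L\Big)^{2/3}.$$

*Proof.* Let $U(x;G)$ be the expected payment for reporting $x$ when all other agents use $G$. Coupling each of their reports optimally with a draw from $F$ gives
$$|U(x;G)-U(x;F)|\le L\,W(G,F).\tag{1}$$
Let $a$ maximize $U(\cdot\,;F)$, and put $\mu=(\varepsilon/L)^{1/3}$ and $t=\varepsilon/\mu=L\mu^2$.

Define an auxiliary game with actions $(x,b)\in\mathcal I\times\{0,1\}$. If $b=0$, the agent reports $x$. If $b=1$, she reports $a$ with probability $\mu$ and $x$ otherwise, and receives an extra $\mu t=\varepsilon$. This game is symmetric, with compact action sets and continuous payoffs. Glicksberg's fixed point theorem [11], applied to the best responses against a common mixed strategy, gives a symmetric equilibrium.

Let $G$ be the resulting distribution of reports, and let $u^*=\max_xU(x;G)$. The action $(x,b)$ earns
$$(1-b\mu)\,U(x;G)+b\mu\,\big(U(a;G)+t\big).$$
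The equilibrium payoff is at least $u^*$, and the extra payment contributes at most $\varepsilon$ to it. Hence $(G,\dots,G)$ is an $\varepsilon$-equilibrium of the survey. There are now two cases.

If $U(a;G)+t\le u^*$, then (1) and the choice of $a$ give $t\le2L\,W(G,F)$. So $W(G,F)\ge\mu^2/2$, which suffices since $\kappa\ge1$.

Otherwise every best response has $b=1$, and $G$ has an atom of mass at least $\mu$ at $a$. Take $f(x)=\max\{0,d-|x-a|\}$ with $d=\mu/(2\kappa)$. Then
$$W(G,F)\ge\int f\,d(G-F)\ge\mu d-\kappa d^2=\frac{\mu^2}{4\kappa}.\qquad\square$$

The equilibrium above may put a little weight on poor reports. The next theorem shows that the exponent does not rely on this. It also covers discontinuous payments.

**Theorem 2.** *Consider an anonymous, accurate, $L$-Lipschitz mechanism with one trusted individual, and let $0<\varepsilon\le1/2$ and $1\le L\le\infty$. There is a 2-regular population for which, when all agents report uniformly at random, almost every report is within $\varepsilon$ of optimal. The population can be chosen so that the bias of this profile is*

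1. *at least $\varepsilon/8$;*
2. *at least $c\,(\varepsilon/L)^{2/3}/\log^{1/3}(L/\varepsilon)$, if $L<\infty$.*

The proof is in the appendix. Item 2 uses a random perturbation of the kind used for finite games in [7, 8].

## 4 Detecting biased reports

In this section we construct mechanisms under which a biased profile offers a profitable deviation. They use one trusted report $z$.

### 4.1 Mechanism description

Let $s:\mathcal I^2\to\mathbb R$ satisfy $s(x,y)=-s(y,x)$. The *kernel mechanism* of $s$ pays
$$\Pi_i(r;z)=\frac1{n-1}\sum_{j\ne i}\omega(r_i,r_j,z),\qquad\omega(x,y,z)=s(x,y)+s(y,z)+s(z,x).$$
For $s(x,y)=\operatorname{sign}(y-x)$ this is, apart from ties with $z$, the mechanism of [3] with the empirical distribution of one trusted report.

Exchanging two arguments of $\omega$ changes its sign. Every kernel mechanism is therefore budget-balanced and anonymous. If $|s|\le1/3$ and $s$ is $L/2$-Lipschitz in each variable, then the payments lie in $[-1,1]$ and are $L$-Lipschitz.

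For a distribution $G$, define
$$u_G(x)=\iint\omega(x,y,z)\,dG(y)\,dF(z)=\int s(x,y)\,d(G-F)(y)+\text{constant}.\tag{2}$$
By antisymmetry, $u_F=0$ and $\int u_G\,dF=\int u_G\,dG=0$. In particular the mechanism is accurate.

**Lemma 1.** *In every $\varepsilon$-equilibrium of a kernel mechanism, $\int|u_{\bar G}|\,dF\le2\varepsilon$, and $\int|u_{G_i}|\,dF\le6n\varepsilon$ for each $i$.*

*Proof.* Put $\Psi=\sum_ju_{G_j}=nu_{\bar G}$. Agent $i$ earns $(\Psi-u_{G_i})(x)/(n-1)$ by reporting $x$. The average of this quantity over $i$ is $u_{\bar G}(x)$, and the equilibrium payments sum to zero. Hence $u_{\bar G}\le\varepsilon$ everywhere.

Agent $i$'s equilibrium payment is $\int\Psi\,dG_i/(n-1)\le n\varepsilon/(n-1)$, so $\Psi-u_{G_i}\le(2n-1)\varepsilon$ everywhere. A function with $F$-mean zero that is bounded above by $\eta$ has $L^1(F)$ norm at most $2\eta$. Apply this to $u_{\bar G}$, $\Psi$ and $\Psi-u_{G_i}$, and use the triangle inequality. $\square$

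We build $s$ one scale at a time. There is an orthonormal basis $1,\psi_1,\psi_2,\dots$ of $L^2[0,1]$, consisting of $C^1$ functions, with the following properties. For $j\ge1$ write $m=2^j$, and let $B_j=\{m-1,\dots,2m-2\}$, a block of $m$ indices.

- Each $\psi_a$ with $a\in B_j$ vanishes outside an interval $I_a$ of length at most $C/m$. Each point lies in at most $C$ of these $m$ intervals.
- For $a\in B_j$ we have $|\psi_a|\le Cm^{1/2}$ and $|\psi_a'|\le Cm^{3/2}$.

To obtain such a basis, take $C^1$ wavelets on the interval, as constructed by Cohen, Daubechies and Vial [12]. Choose an orthonormal basis of the coarsest scaling space that begins with the constant function, and then list the wavelets level by level. The two properties imply
$$\sum_{a\in B_j}|\psi_a(x)|\le Cm^{1/2},\qquad\sum_{a\in B_j}|\psi_a'(x)|\le Cm^{3/2}.\tag{3}$$
In any expression indexed by $j$, the letter $m$ stands for $2^j$.

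Item 1 of the next lemma is the usual wavelet bound on the Wasserstein distance (see [13]). Item 2 uses the fact that $G$ is nonnegative.

**Lemma 2.** *Let $G$ be any distribution on $\mathcal I$. Put $W=W(G,F)$ and $v_j=\big(\int\psi_a\,d(G-F)\big)_{a\in B_j}$.*

1. *For every $J\ge1$, $\;W\le C\sum_{j\le J}m^{-3/2}\|v_j\|_1+C2^{-J}$.*
2. *If $F$ has density at most $\kappa$, then $\|v_j\|_2^2\le C\kappa mW$.*

*Proof. Item 1.* Let $f$ be 1-Lipschitz. Since $\psi_a$ has mean zero, $|\langle f,\psi_a\rangle|\le Cm^{-3/2}$ for $a\in B_j$. By (3), block $j$ of the expansion of $f$ is uniformly bounded by $C/m$. The expansion thus converges uniformly to $f$, and the blocks beyond $J$ contribute at most $C2^{-J}$. Integrate against $G-F$ and take the supremum over $f$.

*Item 2.* Fix $a\in B_j$. Let $e=\int\psi_a\,d(G-F)$ and $g=G(I_a)$. Integration by parts and the bound on $|\psi_a|$ give, respectively,
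$$|e|\le Cm^{3/2}\int_{I_a}|G(x)-F(x)|\,dx,\qquad|e|\le Cm^{1/2}(g+\kappa|I_a|).$$
If $g\le4\kappa|I_a|$, multiplying these bounds yields
$$e^2\le C\kappa m\int_{I_a}|G(x)-F(x)|\,dx.$$

If $g>4\kappa|I_a|$, the second bound gives $e^2\le Cmg^2$. Let $(X,Y)$ be an optimal coupling of $G$ and $F$. The points within distance $g/(8\kappa)$ of $I_a$ have $F$-mass at most $\kappa|I_a|+g/4<g/2$. So with probability at least $g/2$ we have both $X\in I_a$ and $|X-Y|>g/(8\kappa)$. It follows that
$$e^2\le C\kappa m\,\mathbb E\big[|X-Y|\,\mathbb 1_{X\in I_a}\big].$$
Sum over $a$ and use the bounded overlap of the intervals. $\square$

Within a block we need a matrix that has small entries, yet cannot map a widely spread vector to a vector of small $\ell_1$ norm. The proof below borrows the device of separating the largest coordinates from compressed sensing [14].

**Lemma 3.** *For every even $m\ge2$ and every real $\rho\in[1,m]$, there is an invertible antisymmetric $m\times m$ matrix $A$, with entries at most $C\sqrt{(\log m)/\rho}$ in absolute value, such that for all $v\in\mathbb R^m$,*
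$$\|v\|_1\le C\sqrt{\log m}\,\Big(\|Av\|_1+\sqrt\rho\,\min\{\|v\|_2,\|Av\|_1\}\Big).\tag{4}$$

*Proof.* Let $p=m/2$. It suffices to find an invertible *symmetric* $p\times p$ matrix $S$ that satisfies the same entry bound and (4). We then take $A=\begin{pmatrix}0&S\\-S&0\end{pmatrix}$ and add the inequalities for the two halves of $v$.

Let $\delta\le1/8$ be a small absolute constant, and let $q=\lfloor\min\{\rho,\delta p\}\rfloor$. If $q=0$, then $m$ and $\rho$ are bounded and the identity matrix will do. Otherwise $c\rho\le q\le\rho$. Let $V$ be a $q\times p$ matrix with independent uniform entries $\pm q^{-1/2}$, and set
$$S=\mathrm{Id}-V^\top V.$$

We use the following fact [15, Theorem 4.6.1]. With probability at least $1-2e^{-t^2}$, all $q$ singular values of an $N\times q$ matrix of independent uniform signs, $N\ge q$, lie within $C(\sqrt q+t)$ of $\sqrt N$. For $\delta$ small enough, the following three statements hold together with positive probability.

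(a) Distinct columns of $V$ have inner products at most $\sqrt{8(\log p)/q}$ in absolute value.

(b) $\|V^\top u\|_2^2\ge\frac p{2q}\|u\|_2^2$ for all $u\in\mathbb R^q$.

(c) $\|(V^\top u)_T\|_2^2\le C\log(ep/q)\,\|u\|_2^2$ for all $u$ and all sets $T$ of $q$ coordinates.

Indeed, (a) fails with probability at most $p^{-2}\le\delta^2$, by Hoeffding's inequality and a union bound. For (b), use the fact with $N=p$ and $t=2$. The failure probability is at most $2e^{-4}$. For (c), use it with $N=q$ and $t^2=2q\log(ep/q)$. There are at most $(ep/q)^q$ sets $T$, so the failure probability is at most $2(ep/q)^{-q}\le\delta$.

Fix such a $V$. Its columns are unit vectors, so $S$ has zero diagonal, and (a) bounds the other entries. By (b), every eigenvalue of $S$ is either $1$ or at most $1-p/(2q)<0$. Hence $S$ is invertible.

By (b) and (c), every $y$ in the range of $V^\top$ satisfies
$$\|y_T\|_2\le\tau\|y\|_2\quad\text{whenever }|T|=q,\qquad\text{where }\tau^2=C\,\frac qp\log\frac{ep}q.$$
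We take $\delta$ small enough that $\tau\le1/2$.

Now let $v\in\mathbb R^p$, $w=Sv$ and $y=v-w=V^\top Vv$. By (b),
$$\langle y,v\rangle=\|Vv\|_2^2\le\frac{2q}p\|y\|_2^2\le\frac14\|y\|_2^2.$$
Therefore
$$\tfrac34\|y\|_2^2\le\|y\|_2^2-\langle y,v\rangle=-\langle y,w\rangle.\tag{5}$$
Let $T$ index the $q$ coordinates of $y$ of largest absolute value. Every coordinate of $y$ is at most $\tau\|y\|_2$ in absolute value, so (5) gives $\|y\|_2\le2\tau\|w\|_1$.

The coordinates outside $T$ are at most $\tau\|y\|_2/\sqrt q$ in absolute value. Writing $w=v-y$ on $T$, we get
$$-\langle y,w\rangle=\|y_T\|_2^2-\langle y_T,v\rangle-\langle y_{T^c},w\rangle\le\tfrac14\|y\|_2^2+\tau\|y\|_2\Big(\|v\|_2+\frac{\|w\|_1}{\sqrt q}\Big).$$
With (5), this gives $\|y\|_2\le2\tau(\|v\|_2+\|w\|_1/\sqrt q)$. Combining the two estimates,
$$\|y\|_2\le2\tau\Big(\frac{\|w\|_1}{\sqrt q}+\min\{\|v\|_2,\|w\|_1\}\Big).$$
Finally, $\|v\|_1\le\|w\|_1+\sqrt p\,\|y\|_2$ and $\tau\sqrt p\le C\sqrt{q\log m}$, which proves (4). $\square$

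Given weights $\gamma_j>0$ and parameters $\rho_j\in[1,2^j]$, let $A_j$ be the matrix of Lemma 3 for $m=2^j$ and $\rho=\rho_j$. The *multiscale mechanism* is the kernel mechanism of
$$s(x,y)=\sum_{j\ge1}\gamma_j\sum_{a,b\in B_j}A_j(a,b)\,\psi_a(x)\,\psi_b(y).$$
By (3),
$$|s|\le C\sum_j\gamma_jm\sqrt{j/\rho_j},\qquad\operatorname{Lip}(s)\le C\sum_j\gamma_jm^2\sqrt{j/\rho_j},\tag{6}$$
where $\operatorname{Lip}$ is the Lipschitz constant in either variable. We always choose the parameters so that both sums converge.

**Lemma 4.** *The multiscale mechanism is strongly accurate. Moreover, let $F$ have density at most $\kappa$, let $G$ be any distribution, and put $W=W(G,F)$ and $E=\int_0^1|u_G(x)|\,dx$. Then for every $J\ge1$,*
$$W\le C\sum_{j\le J}\sqrt j\left(\frac E{\gamma_jm}+\sqrt{\rho_j}\,\min\Big\{\frac{\sqrt{\kappa W}}m,\frac E{\gamma_jm}\Big\}\right)+C2^{-J}.\tag{7}$$

*Proof.* By (2), the coefficients of $u_G$ in block $j$ form the vector $\gamma_jA_jv_j$. Hence, by (3),
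$$\|A_jv_j\|_1\le Cm^{1/2}E/\gamma_j.$$
Substitute this and item 2 of Lemma 2 into (4), and substitute the result into item 1 of Lemma 2. This gives (7).

For strong accuracy, let $F$ have any positive density. In a Nash equilibrium, Lemma 1 gives $u_{G_i}=0$ almost everywhere for each $i$. Since each $A_j$ is invertible, all the vectors $v_j$ associated with $G_i$ vanish. Item 1 of Lemma 2 then gives $G_i=F$. $\square$

### 4.2 Interpretation

Lambert and Shoham picture their mechanism as a race that each hiker wants to win by the smallest possible margin. The jump at a tie makes a hiker sensitive to crowding right next to her. Informally, it acts at each scale like an identity matrix: a local excess of reports creates a local opportunity for profit.

A Lipschitz payment cannot afford such a large diagonal at fine scales. Subtracting the Gram matrix $V^\top V$ erases the diagonal and leaves entries of size about $\rho^{-1/2}$. It also changes the matrix on a subspace of dimension about $\rho$, and the term $\sqrt\rho\,\|v\|_2$ in (4) bounds the bias that can hide there. Item 2 of Lemma 2 controls this term, because agents cannot make a report with negative probability.

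## 5 Mechanisms for robust surveys

We first tune the mechanism to a given slack.

**Theorem 3.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $1\le L\le\infty$. There is a budget-balanced, anonymous, strongly accurate, $L$-Lipschitz mechanism with one trusted individual such that, for every $\kappa$ and every $\kappa$-regular population, every $\varepsilon$-equilibrium has bias at most*
$$C\kappa\,\Big(\varepsilon+(\varepsilon/L)^{2/3}\Big)\log^3(1/\varepsilon).$$

*Proof.* If $L>\varepsilon^{-1/2}$, replace $L$ by $\varepsilon^{-1/2}$, for which $(\varepsilon/L)^{2/3}=\varepsilon$. We may thus assume $L\le\varepsilon^{-1/2}$. Put
$$\lambda=(L/\varepsilon)^{1/3},\qquad J=\lceil\log_2\lambda^2\rceil.$$
Then $L\le\lambda\le\varepsilon^{-1/2}$ and $1\le J\le C\log(1/\varepsilon)$. For a small absolute constant $\beta$, choose
$$\gamma_j=\frac{\beta L}{J^{3/2}\lambda m},\qquad\rho_j=\max\Big\{1,\frac{m^2}{2\lambda^2}\Big\}\qquad(j\le J),$$
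and $\gamma_j=\beta m^{-3}$, $\rho_j=1$ for $j>J$. Since $m\le2\lambda^2$ for $j\le J$, we have $\rho_j\le m$.

Each $j\le J$ contributes at most $\beta/J$ to the first sum in (6), and at most $\sqrt2\beta L/J$ to the second. The remaining terms add at most $C\beta$ to each. For $\beta$ small enough, the payments therefore lie in $[-1,1]$ and are $L$-Lipschitz.

Consider an $\varepsilon$-equilibrium, and apply Lemma 4 to $G=\bar G$. Lemma 1 and the lower bound on the density give $E\le2\kappa\varepsilon$. Since $\lambda\varepsilon/L=\lambda^{-2}$, for $j\le J$ we have
$$\frac E{\gamma_jm}\le C\kappa J^{3/2}\lambda^{-2}.$$
When $\rho_j=1$, bound the minimum in (7) by its second entry. When $\rho_j>1$, bound it by its first entry and use $\sqrt{\rho_j}/m\le1/\lambda$. As $2^{-J}\le\lambda^{-2}$, we obtain
$$W\le C\kappa J^3\lambda^{-2}+CJ^{3/2}\lambda^{-1}\sqrt{\kappa W}.$$
The last term is at most $W/2+C\kappa J^3\lambda^{-2}$. Hence $W\le C\kappa J^3\lambda^{-2}=C\kappa J^3(\varepsilon/L)^{2/3}$. $\square$

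Theorem 1 for the uniform population, item 1 of Theorem 2, and Theorem 3 together give the optimal rate.

**Corollary 1.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $1\le L\le\infty$. For each anonymous, accurate, $L$-Lipschitz mechanism with one trusted individual, take the supremum of the bias over 2-regular populations and $\varepsilon$-equilibria. The infimum $b^*$ of this quantity over mechanisms satisfies*
$$\frac1{16}\Big(\varepsilon+(\varepsilon/L)^{2/3}\Big)\le b^*\le C\Big(\varepsilon+(\varepsilon/L)^{2/3}\Big)\log^3(1/\varepsilon).$$
*The same bounds hold if budget-balance and strong accuracy are also required.*

Up to the logarithmic factor, then, budget-balance is free, and payments steeper than $\varepsilon^{-1/2}$ bring no further benefit, even if they are discontinuous.

The upper bound extends in two ways. First, Lemma 1 lets us repeat the proof with $G=G_i$ and $E\le6n\kappa\varepsilon$. Each agent's own distribution therefore satisfies the bound of Theorem 3 with an extra factor $Cn$. Second, the bound on $u_{\bar G}$ uses only the agents' average regret against fixed reports. The bound on the bias thus also holds for coarse correlated $\varepsilon$-equilibria in which the reports are independent of $z$.

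A surveyor who does not know $\varepsilon$ can still improve on the square root.

**Theorem 4.** *For each $n\ge2$ there is a single budget-balanced, anonymous, strongly accurate, 1-Lipschitz mechanism with one trusted individual such that, for all $0<\varepsilon\le1/2$ and all $\kappa$-regular populations, every $\varepsilon$-equilibrium has bias at most $C\kappa\,\varepsilon^{4/7}\log^3(1/\varepsilon)$.*

*Proof.* Take $\gamma_j=\beta m^{-7/4}$ and $\rho_j=m^{3/5}$. Both sums in (6) are at most $\beta\sum_j\sqrt j\,m^{-1/20}$, so a small absolute $\beta$ gives 1-Lipschitz payments in $[-1,1]$.

In (7), the first term in the parentheses is $m^{3/4}E/\beta$. The second is at most
$$C\min\big\{m^{-7/10}\sqrt{\kappa W},\;m^{21/20}E\big\}\le C(\kappa W)^{3/10}E^{2/5},$$
where we bounded the minimum by the geometric mean with weights $3/5$ and $2/5$. Take $J=\lceil\log_2\varepsilon^{-4/7}\rceil$ and use $E\le2\kappa\varepsilon$. Then
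$$W\le CJ^{3/2}\big(\kappa\varepsilon^{4/7}+\kappa^{7/10}\varepsilon^{2/5}W^{3/10}\big).$$
One of the two terms on the right is at least $W/2$. In either case $W\le C\kappa J^{15/7}\varepsilon^{4/7}$. $\square$

## 6 Conclusion

For regular populations on an interval and one trusted individual, we have determined, within a factor $\log^3(1/\varepsilon)$, the least bias that an anonymous, accurate survey can guarantee against agents with slack $\varepsilon$. With Lipschitz payments the exponent is $2/3$. No number of additional trusted individuals improves it.

Three questions remain open. We do not know whether a logarithmic factor is necessary. For one Lipschitz mechanism serving all $\varepsilon$ at once, our results place the best exponent between $4/7$ and $2/3$ but do not determine it. Finally, the matrices of Lemma 3 come from a probabilistic argument, and an explicit construction would give a rule that is easier to present to participants.

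## Proof of Proposition 1

*Proof.* The trusted-survey mechanism of [3] pays
$$\frac1{n-1}\sum_{j\ne i}\Big(\operatorname{sign}(r_j-r_i)+2\tilde F(r_i)-2\tilde F(r_j)\Big),$$
where $\tilde F$ is an unbiased estimate of $F$ computed from the trusted reports. If the other agents use an atomless $G$, reporting $x$ earns $2(x-G(x))$ plus a constant.

Let $\theta=\sqrt{\varepsilon/2}$. Let $G$ have density $0$ on $[0,\theta)$, density $1$ on $[\theta,1-\theta]$, and density $2$ on $(1-\theta,1]$. Then $x-G(x)=\min\{x,\theta,1-x\}$. When all agents use $G$, each has regret
$$\int_{1-\theta}^12\big(\theta-(1-x)\big)\cdot2\,dx=2\theta^2=\varepsilon,$$
and the bias is $\theta(1-\theta)\ge\theta/2$.

For the energy mechanism, let $N=\lceil\varepsilon^{-1/2}\rceil$, and let all agents use the density $1+\cos(2\pi Nx)$. Reporting $x$ earns
$$\int_0^1|x-y|\cos(2\pi Ny)\,dy=\text{constant}-\frac{\cos(2\pi Nx)}{2\pi^2N^2}.$$
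This varies by less than $\varepsilon$ over $x$, while the bias is $1/(\pi^2N)$. $\square$

## Proof of Theorem 2

*Proof.* Let $M(x,z)$ be an agent's expected payment when she reports $x$, the trusted report is $z$, and the other agents report uniformly at random. By anonymity it is the same for all agents. Accuracy for the uniform population implies that $\int M(x,z)\,dz$ attains its maximum at almost every $x$.

If the population has density $1+h$, the expected payment for $x$ changes by
$$\Delta(x)=\int M(x,z)\,h(z)\,dz.$$
It therefore suffices to find $h$ with $\int h=0$, $|h|\le1/2$ and $\sup|\Delta|\le\varepsilon/2$ that produces the stated bias.

*Item 1.* Let $h=\varepsilon/2$ on $[0,1/2]$ and $h=-\varepsilon/2$ elsewhere. Then $|\Delta|\le\varepsilon/2$, and the bias is $\varepsilon/8$.

*Item 2.* Divide $\mathcal I$ into $N\ge2$ equal cells. Let $h_b$ equal $1/2$ on the left half of cell $b$, $-1/2$ on its right half, and $0$ elsewhere. Let $h=\sum_b\sigma_bh_b$ with independent uniform signs $\sigma_b$. The bias is $1/(8N)$ for every choice of signs.

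Since $M$ is $L$-Lipschitz in $z$, we have $|\int M(x,z)h_b(z)\,dz|\le L/(8N^2)$. By Hoeffding's inequality, for each fixed $x$,
$$\Pr\Big[|\Delta(x)|>LN^{-3/2}\sqrt{\log N}\Big]\le2N^{-32}.$$
Some choice of signs therefore avoids this event at all $N^2$ points of a grid of spacing $N^{-2}$. As $\Delta$ is $L/2$-Lipschitz, this choice satisfies
$$\sup|\Delta|\le2LN^{-3/2}\sqrt{\log N}.$$
The right side is at most $\varepsilon/2$ for $N=\lceil C(L/\varepsilon)^{2/3}\log^{1/3}(L/\varepsilon)\rceil$ with $C$ large enough, which gives the stated bias. $\square$
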